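# Optimal Probing of Legacy Numerical Solvers by Lévy Forward Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

A legacy solver can be placed in a training loop by running it a second time on a randomly perturbed input. The resulting forward gradient is unbiased, but with $d$ inputs its variance carries a factor $d-1$. The second run returns a whole field, of which the forward gradient keeps one number. We ask how much variance the rest can remove without introducing bias.

When the unknown rows of the Jacobian are uncorrelated and their entries have scales $\sigma_{ji}$, we find the exact answer: in row $j$, the dimension $d$ is replaced by $\|\sigma_j\|_1^2/\|\sigma_j\|_2^2$. One perturbation law attains this for all rows and all scales at once. Its coordinates are reciprocals of independent Gaussians, and it is essentially the only such law. With Rademacher perturbations, no post-processing lowers the factor $d-1$.

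We also treat arbitrary Jacobians whose entries decay like $\mathrm{distance}^{-s}$ on a $D$-dimensional grid. One perturbed run can give mesh-independent variance if and only if $s>3D/2$. This covers the two-grid Poisson solver in up to three dimensions.

## 1. Introduction

Neural networks that assist a numerical solver benefit from being trained through that solver (Um et al., 2020). Many production codes cannot be differentiated, so Arisaka & Li (2024) proposed non-intrusive gradient-based meta-solving (NI-GBMS). It estimates the missing gradient from one extra run in a Rademacher direction, with a learned surrogate as a control variate. The estimate is unbiased, and its variance is $d-1$ times the squared error of the surrogate gradient. When the network predicts an initial guess, $d$ is the number of mesh unknowns, so this factor grows under refinement.

There are two established ways to reduce it. The first keeps the scalar directional derivative of the loss and improves the surrogate or the sampling distribution. This preserves unbiasedness. However, if the remaining error is spread evenly over the mesh, no sampling distribution removes the factor $d$.

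The second uses the solver's vector output and credits each output only to nearby inputs. This works well for a Jacobian with a known sparsity pattern. However, one Gauss–Seidel sweep or one coarse-grid solve makes the Jacobian dense, and discarding its distant entries causes bias.

We therefore ask: **what is the smallest variance of an unbiased gradient estimator that sees the entire output of one perturbed run, and which perturbation attains it?** Every output would like its own neighborhood to be perturbed, yet all outputs must share one perturbation. We show that they can all be served optimally at the same time.

The paper makes three contributions.

1. Section 3 introduces the Lévy forward gradient. It uses two solver runs, like NI-GBMS, and is unbiased for every Jacobian.
2. Section 4 proves that it is exactly minimax optimal for uncorrelated rows and that its perturbation law is essentially unique. The section also treats several perturbed runs and finds the worst-case decay threshold $3D/2$.
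3. Section 5 derives mesh-independent variance bounds for two solvers with dense Jacobians.

## 2. Related Work

**Forward Gradients and Control Variates.** The forward gradient (Baydin et al., 2022) multiplies a random direction by the derivative in that direction. For estimators of this form with independent coordinates, Rademacher directions are optimal (Belouze, 2022; Arisaka & Li, 2024). Control variates are used by Hanzely et al. (2018), Arisaka & Li (2024) and Ryabchenko et al. (2026). They shrink the quantity that the dimension multiplies. We change the dimension factor itself, and the two ideas can be combined.

**Optimal Sampling.** For a single vector, sampling coordinates in proportion to their scales is classical importance sampling. Recent work optimizes layer probabilities (Wang et al., 2026), random subspaces (Li et al., 2026), and unbiased sketches inside backpropagation (Bakong et al., 2026). Our problem is to attain the single-vector optimum for many different rows from one shared product.

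**Sparse Jacobians and Local Credit.** Curtis et al. (1974) recover sparse Jacobians by grouping columns. Ren et al. (2023) introduce local losses, and Deliot et al. (2024) credit each pixel to the parameters that affect it. The closest quantitative result is due to Amsel et al. (2024). With $O(b/\varepsilon)$ Gaussian products, they approximate a matrix on a pattern with $b$ entries per row, and they prove that this count is optimal. Their estimate is unbiased for the entries on the pattern. Randomized truncation (Rhee & Glynn, 2015) could account for the other entries, at the price of a random number of runs. Our estimate is unbiased for the whole matrix with exactly one product, and we determine the optimal constant.

**Stable Distributions.** Heavy-tailed random scalings are standard in streaming algorithms for norms and sampling (Indyk, 2006; Andoni et al., 2011; Pettie & Wang, 2024). Normalized one-sided $1/2$-stable variables appear in the multivariate arcsine law (Barlow et al., 1989), and identity (2) below is a classical property of them. To our knowledge, its use for Jacobian estimation and the optimality and uniqueness results are new. Our lower bounds use the score-function argument behind the van Trees inequality (Gill & Levit, 1995).

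## 3. Method: Lévy Forward Gradient

In meta-solving, a network $\Psi(\tau;\omega)$ maps a task $\tau$ to a parameter $\theta\in\mathbb R^d$ of a legacy solver $f:\mathbb R^d\to\mathbb R^m$. A known differentiable loss $\mathcal L$ is applied to the output. To train $\Psi$ we need

$$g=J^\top u,\qquad J=Df(\theta),\qquad u=\nabla\mathcal L(f(\theta)).$$

The unperturbed run gives $u$. A *probe* $v\in\mathbb R^d$ costs one further run and returns $Jv$. This is exact for affine solvers, and Appendix A.2 bounds the finite difference error for other solvers.

Let $\hat J$ be the Jacobian of a surrogate, possibly zero, and put $R=J-\hat J$. We write $R_j\in\mathbb R^d$ for row $j$ and $\circ$ for the entrywise product. Unmarked vector norms are Euclidean.

Applied to a vector-valued solver, the estimator of Arisaka & Li (2024) takes a Rademacher vector $v$ and returns

$$h^{\mathrm{Rad}}=\hat J^\top u+\langle u,Rv\rangle\,v,\qquad \mathbb E\|h^{\mathrm{Rad}}-g\|^2=(d-1)\|R^\top u\|^2. \tag{1}$$

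We change both the probe and the way its answer is read.

**Definition 3.1 (Lévy probe).** A Lévy probe is $v=(1/Z_1,\dots,1/Z_d)$, where the $Z_i$ are independent standard Gaussians.

Each $v_i^2$ has the Lévy distribution. The property we need is that, for all positive $a_1,\dots,a_d$,

$$\mathbb E\left[\frac{a_i^2v_i^2}{\sum_l a_l^2v_l^2}\right]=\frac{a_i}{\sum_l a_l}. \tag{2}$$

**Definition 3.2 (Lévy forward gradient).** Let $W\in\mathbb R^{m\times d}$ have positive entries and rows summing to one. For a Lévy probe $v$, set

$$N_j=\sum_i W_{ji}^2v_i^2,\qquad \tilde R_{ji}=\frac{W_{ji}\,v_i\,(Rv)_j}{N_j},\qquad h^W=\hat J^\top u+\tilde R^\top u .$$

The weight $W_{ji}$ expresses how strongly we expect input $i$ to affect output $j$ beyond what the surrogate predicts. Poor weights increase the variance but cause no bias.

**Theorem 3.3 (Mean and variance).** For every $R$, $u$ and $W$, the estimator $h^W$ is bounded, and the following hold.

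(a) $\mathbb E\tilde R=R$, and hence $\mathbb E h^W=g$.

(b) For each row,

$$\mathbb E\|\tilde R_j-R_j\|^2=\sum_i R_{ji}^2\Big(\frac1{W_{ji}}-1\Big).$$

(c) The gradient error satisfies

$$\mathbb E\|h^W-g\|^2\le\sum_i\Big(\sum_j \frac{|u_jR_{ji}|}{\sqrt{W_{ji}}}\Big)^2 .$$

All proofs are in the appendix. Part (b) is the variance one would get by perturbing a single coordinate, drawn with probabilities $W_j$. Done directly, that procedure would need a separate run for each distinct row of $W$. A Lévy probe reproduces it for all rows in one run.

Algorithm 1 shows the resulting training step.

> **Algorithm 1. Meta-solving with Lévy forward gradients**
>
> 1. **Sample:** draw a task $\tau$ and a Lévy probe $v$. Rescale $v$ to unit length, which leaves $h^W$ unchanged.
> 2. **Forward:** compute $\theta=\Psi(\tau;\omega)$, $y=f(\theta)$ and $y^+=f(\theta+\epsilon v)$. Set $u=\nabla\mathcal L(y)$ and $r=(y^+-y)/\epsilon-\hat Jv$.
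> 3. **Backward:** set $N=(W\circ W)(v\circ v)$ and $h=\hat J^\top u+v\circ W^\top(u\circ r/N)$, with entrywise division. Backpropagate $h$ through $\Psi$.
> 4. **Update:** update $\omega$. Optionally, update the surrogate and $W$ using the loss $\sum_j u_j^2r_j^2/N_j$.

The additional work is one product with $W\circ W$ and one with $W^\top$. For translation-invariant weights these are convolutions. With exact directional derivatives, the loss in step 4 has mean $\sum_{j,i}u_j^2R_{ji}^2/W_{ji}$. Since the probe law does not involve $W$, the same run evaluates every candidate $W$.

## 4. Analysis

We compare $h^W$ with all unbiased procedures, including nonlinear ones.

**Definition 4.1 (Unbiased estimator).** A *$q$-probe estimator* knows $u$ and $\hat J$ and has a random seed. It chooses $q$ probes, each possibly depending on earlier answers, and returns a measurable function $\hat g$ of the seed and the answers. It is *unbiased* if $\mathbb E\hat g=J^\top u$ for every $J\in\mathbb R^{m\times d}$.

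### 4.1 Exact Optimality

We first describe what is unknown about the Jacobian by the scales of its entries. Let $\sigma\in\mathbb R^{m\times d}$ have positive entries. A random matrix $R$, independent of the seed, has *profile $\sigma$* if

$$\mathbb ER_{ji}^2\le\sigma_{ji}^2\ \text{ for all } j,i,\qquad \mathbb E[R_jR_k^\top]=0\ \text{ for } j\ne k. \tag{3}$$

The *risk* of an estimator is the supremum of $\mathbb E\|\hat g-g\|^2$ over all such $R$. Let $V_q(\sigma,u)$ be the infimum of the risk over unbiased $q$-probe estimators, which may be tailored to $\sigma$ and $u$.

**Theorem 4.2 (Optimal probing).**

(a) (**Optimal variance**) For all $\sigma$ and $u$,

$$V_1(\sigma,u)=\sum_j u_j^2\big(\|\sigma_j\|_1^2-\|\sigma_j\|_2^2\big).$$

The Lévy forward gradient with $W_{ji}=\sigma_{ji}/\|\sigma_j\|_1$ attains this value.

(b) (**Uniqueness**) Let $\nu$ be a law on $\mathbb R^d$. Suppose that for all $\sigma$ and $u$, some unbiased estimator with probe $v\sim\nu$ attains $V_1(\sigma,u)$. Then $(|v_1|,\dots,|v_d|)/\|v\|$ has the same law as it has for a Lévy probe.

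(c) (**Rademacher probes**) Among unbiased estimators with one Rademacher probe, the smallest risk is $(d-1)\sum_j u_j^2\|\sigma_j\|_2^2$. It is attained by $h^{\mathrm{Rad}}$.

(d) (**The whole Jacobian**) Drop the second condition in (3), and consider unbiased one-probe estimators of the matrix $J$. Their minimax mean squared Frobenius error is $\sum_j(\|\sigma_j\|_1^2-\|\sigma_j\|_2^2)$. It is attained by $\hat J+\tilde R$ with the weights in (a).

Part (c) says that NI-GBMS already reads its probe optimally, so an improvement requires another probe. Part (a) replaces $d$, row by row, with $\|\sigma_j\|_1^2/\|\sigma_j\|_2^2$. This number is at most $d$, with equality only for a constant row. By (b), a probe law that is optimal for every profile can differ from ours only in its signs and a common scale factor.

Table 1 evaluates (a) and (c) for an exponentially decaying profile.

*Table 1. Risk divided by $\sum_j u_j^2\|\sigma_j\|_2^2$, for $\sigma_{ji}=2^{-|i-j|}$ on a cycle. The values are computed from Theorem 4.2.*

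| probe | $d=2$ | $d=8$ | $d=32$ | $d=128$ | $d\to\infty$ |
|---|---|---|---|---|---|
| Rademacher | 1 | 7 | 31 | 127 | $\infty$ |
| Lévy | 0.80 | 3.76 | 4.40 | 4.40 | $22/5$ |

With several probes, a fixed law remains optimal up to a constant factor in the number of runs.

**Theorem 4.3 (Several probes).** Draw $2q+1$ standard Gaussian probes and $2q$ Lévy probes, all independently. For every $\sigma$ and $u$, some unbiased estimator based on these probes has risk at most $V_q(\sigma,u)$.

Thus $4q+1$ parallel runs, chosen without knowing the profile, are as good as any $q$ sequential runs designed for it.

### 4.2 Worst-case Jacobians

The rows of an actual Jacobian may be strongly correlated. We now let $R$ be deterministic and bound only the sizes of its entries.

**Corollary 4.4.** Suppose that $|R_{ji}|\le a_{ji}$ with $a_{ji}>0$, and that all row and column sums of $(a_{ji}^{2/3})$ are at most $S$. For the weights $W_{ji}=a_{ji}^{2/3}/\sum_l a_{jl}^{2/3}$,

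$$\mathbb E\|h^W-g\|^2\le S^3\|u\|^2 .$$

This bound gives the correct threshold on grids. Index inputs and outputs by $(\mathbb Z/n\mathbb Z)^D$, where $n$ is a power of two, so that $m=d=n^D$. Let $|i-j|$ be the periodic maximum-norm distance. For $s>0$, let $V^*(d,s)$ be the minimax variance of unbiased one-probe estimators over all unit vectors $u$ and all matrices satisfying

$$|R_{ji}|\le(1+|i-j|)^{-s}. \tag{4}$$

**Theorem 4.5 (Threshold for mesh independence).** There are constants $c,C>0$, depending only on $D$ and $s$, such that the following hold for all sufficiently large $d$.

(a) If $s>3D/2$, then $V^*(d,s)\le C$.

(b) If $s=3D/2$, then $c\log d\le V^*(d,s)\le C\log^3d$.

(c) If $s<3D/2$, then $c\,d^{3-2s/D}\le V^*(d,s)\le C\,d^{3-2s/D}$.

The Lévy forward gradient attains all three upper bounds. In contrast, for every $s$, an unbiased one-probe estimator has worst-case variance at least $d/\pi^2-1$ if its probe is Rademacher, or if it uses the answer only through $\langle u,Jv\rangle$.

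The last statement covers every unbiased method based on one scalar directional derivative, whatever its sampling distribution.

### 4.3 Convergence

Following Arisaka & Li (2024), we consider direct optimization of the solver parameter, $\theta_{k+1}=\theta_k-\alpha h^W(\theta_k)$, with a fresh probe at each step. We take the least-squares loss $F=\frac12\|f\|^2$.

**Corollary 4.6.** Let $F$ be $L$-smooth and satisfy $\|\nabla F\|^2\ge2\mu F$ with $\mu>0$. Suppose that the hypotheses of Corollary 4.4 hold at every iterate with the same $S$. If $0<\alpha\le\min\{1/L,\ \mu/(2LS^3)\}$, then

$$\mathbb EF(\theta_k)\le(1-\alpha\mu/2)^kF(\theta_0).$$

The dimension does not appear in this rate. Theorem 4.1(c) of Arisaka & Li (2024) states a dimension-independent rate under the assumption that the surrogate error decays geometrically. Here spatial decay of the Jacobian suffices, even with no surrogate.

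## 5. Application: Legacy Solvers with Dense Jacobians

In both examples, $\theta$ is the initial guess and $\hat J=0$.

### 5.1 Toy Example: Gauss–Seidel Sweep

**Problem setting.** Let $f$ be one left-to-right Gauss–Seidel sweep for the three-point Poisson equation with Dirichlet boundary conditions. The recursion $f_j=(f_{j-1}+\theta_{j+1}+b_j)/2$ gives $J_{ji}=2^{-(j-i+2)}$ for $2\le i\le j+1$, and $J_{ji}=0$ otherwise. This Jacobian is nonsymmetric and has about $d^2/2$ nonzero entries.

**Results.** The row and column sums of $(J_{ji}^{2/3})$ are at most $(2^{2/3}-1)^{-1}$, whose cube is less than $4.94$. Apply Corollary 4.4 with $a_{ji}=J_{ji}+\eta$ for sufficiently small $\eta>0$. For every $d$ and $u$, we obtain

$$\mathbb E\|h^W-g\|^2\le5\|u\|^2 .$$

For constant $u$, formula (1) gives the Rademacher estimator a variance of $(d-O(1))\|u\|^2$.

### 5.2 Advanced Example: Two-grid Method

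**Problem setting.** Let $A$ be the graph Laplacian of the periodic grid $(\mathbb Z/n\mathbb Z)^D$, with $n\ge8$ a power of two. Let $P$ be multilinear interpolation from the grid of even points, and put $A_c=P^\top AP$. One cycle consists of three stages:

1. a fixed number of Jacobi steps $x\leftarrow x+\gamma(b-Ax)$;
2. the exact coarse correction $x\leftarrow x+PA_c^+P^\top(b-Ax)$, where $A_c^+$ is the pseudoinverse;
3. the same Jacobi steps again.

The output $f(\theta)$ is the residual after $k$ cycles. Residuals are also the quantities from which NI-GBMS builds its loss.

**Theorem 5.1.** There is a constant $C$, depending on $D$, $k$ and the smoother but not on $n$, such that

$$|J_{ji}|\le C(1+|i-j|)^{-D-2}.$$

Consequently, for $D\le3$, the weights $W_{ji}\propto(1+|i-j|)^{-2(D+2)/3}$ give $\mathbb E\|h^W-g\|^2\le C'\|u\|^2$, with $C'$ independent of $n$.

**Results.** The coarse solve acts globally, so the bound on the entries is only algebraic. Its exponent $D+2$ exceeds the threshold $3D/2$ precisely in dimensions one, two and three. The weights use only the positions of the grid points and require no knowledge of the smoother.

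## 6. Conclusion

We determined how much variance can be removed by using the full output of a perturbed solver run. For uncorrelated rows, reciprocal Gaussian probes attain the exact optimum for every profile, and they are essentially the only probes that do. For arbitrary Jacobians with power-law decay, they give mesh-independent variance whenever any unbiased one-probe method can.

The results are theoretical, and we have not tested them in training. The exact optimum for the gradient with correlated rows remains open, as does the power of the logarithm at $s=3D/2$. Krylov solvers are another natural next case. The estimator stays unbiased for them, but their global inner products need not produce a decaying Jacobian.

## A. Appendix

### A.1 Proofs

Since $\hat J$ is known, we may subtract its contribution from every answer and every estimate. We therefore assume $\hat J=0$, so that $g=R^\top u$.

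**Proof of identity (2).** The Lévy distribution has Laplace transform $\mathbb Ee^{-tv_i^2/2}=e^{-\sqrt t}$ (Feller, 1971, Chapter XIII). Rescaling and differentiating at $t>0$ gives

$$\mathbb E\big[a_i^2v_i^2e^{-ta_i^2v_i^2/2}\big]=a_it^{-1/2}e^{-a_i\sqrt t}.$$

Put $N=\sum_la_l^2v_l^2$ and write $1/N=\frac12\int_0^\infty e^{-tN/2}dt$. By independence and Tonelli's theorem,

$$\mathbb E\frac{a_i^2v_i^2}{N}=\frac{a_i}2\int_0^\infty t^{-1/2}e^{-\sqrt t\sum_la_l}\,dt=\frac{a_i}{\sum_la_l}.\qquad\square$$

**Proof of Theorem 3.3.** The estimator is bounded because $|v_iv_l|/N_j\le1/(W_{ji}W_{jl})$. Identity (2) gives

$$\mathbb E[v_i^2/N_j]=1/W_{ji}. \tag{5}$$

Given the magnitudes $|v_i|$, the signs of the $v_i$ are independent and uniform, and every $N_j$ is fixed. Hence $\mathbb E[v_iv_l/N_j]=0$ for $i\ne l$.

(a) We have $\mathbb E\tilde R_{ji}=W_{ji}\sum_lR_{jl}\,\mathbb E[v_iv_l/N_j]=R_{ji}$.

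(b) By the definition of $N_j$, we have $\|\tilde R_j\|^2=(Rv)_j^2/N_j$. Its mean is $\sum_iR_{ji}^2/W_{ji}$. Now subtract $\|R_j\|^2$.

(c) Put $z_j=(W_j\circ|v|)/N_j$. This vector depends only on the magnitudes, and $\|z_j\|^2=1/N_j$. Changing the signs of coordinates preserves the norm, so

$$\|h^W\|=\Big\|\sum_iv_i\sum_ju_jR_{ji}z_j\Big\|.$$

Average over the signs and then apply Minkowski's inequality:

$$\mathbb E\|h^W\|^2=\sum_i\mathbb E\Big\|\sum_ju_jR_{ji}|v_i|z_j\Big\|^2\le\sum_i\Big(\sum_j|u_jR_{ji}|\sqrt{\mathbb E[v_i^2/N_j]}\Big)^2 .$$

The claim follows from (5), since the variance is at most the second moment. $\square$

All our lower bounds come from the next lemma.

**Lemma A.1.** Let $R_{ji}=\sigma_{ji}\xi_{ji}$, where $\sigma_{ji}\ge0$ and the $\xi_{ji}$ are i.i.d. Let $\hat g$ be an unbiased $q$-probe estimator. Consider either of two cases:

- **(G)** The $\xi_{ji}$ are standard Gaussian, $q$ is arbitrary, and $\kappa=1$.
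- **(C)** The $\xi_{ji}$ have density $\cos^2(\pi t/2)$ on $[-1,1]$, $q=1$, and $\kappa=\pi^2$.

Let $\Pi_j$ be the orthogonal projector onto the span of the vectors $\sigma_j\circ v$, where $v$ ranges over the probes. Put $p_{ji}=\mathbb E(\Pi_j)_{ii}$. Then $0\le p_{ji}\le1$, $\sum_ip_{ji}\le q$, and

$$\mathbb E\|\hat g\|^2\ \ge\ \frac1\kappa\sum_{j,i}\frac{u_j^2\sigma_{ji}^2}{p_{ji}}\ \ge\ \frac1{\kappa q}\sum_ju_j^2\|\sigma_j\|_1^2, \tag{6}$$

where terms with zero numerator are omitted.

*Proof.* The bounds on $p_{ji}$ hold because $\Pi_j$ is a projector of rank at most $q$. The second inequality in (6) is then Cauchy–Schwarz. For the first, we may assume $\mathbb E\|\hat g\|^2<\infty$.

Let $\varphi$ be the density of $\xi_{ji}$ and put $\psi=-\varphi'/\varphi$. In both cases, direct integration gives

$$\mathbb E\psi(\xi_{ji})=0,\qquad \mathbb E[\xi_{ji}\psi(\xi_{ji})]=1,\qquad \mathbb E\psi(\xi_{ji})^2=\kappa.$$

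Let $\mathcal F$ be generated by the seed and the answers, and set $M_{ji}=\mathbb E[\psi(\xi_{ji})\mid\mathcal F]$. The estimate is $\mathcal F$-measurable and $\mathbb E[\hat g\mid\xi]=g$. Therefore

$$\mathbb E[\hat g_iM_{ji}]=\mathbb E[\hat g_i\psi(\xi_{ji})]=\mathbb E[g_i\psi(\xi_{ji})]=u_j\sigma_{ji}.$$

We claim that

$$\mathbb E[M_{ji}M_{ki}]=0\quad(j\ne k),\qquad \mathbb EM_{ji}^2\le\kappa p_{ji}. \tag{7}$$

Given (7), Bessel's inequality yields $\mathbb E\hat g_i^2\ge\sum_ju_j^2\sigma_{ji}^2/(\kappa p_{ji})$. Summing over $i$ proves (6). It remains to check (7).

*Case (G).* Given $\mathcal F$, the rows $\xi_j$ are independent Gaussians with means $\Pi_j\xi_j$ and covariances $I-\Pi_j$. This follows by induction on the probes: given the seed and the earlier answers, the next probe is fixed, and it reveals one linear functional of each row separately. Since $\psi(t)=t$, the law of total covariance gives $\mathbb E[M_jM_k^\top]=\delta_{jk}\mathbb E\Pi_j$. This implies (7).

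*Case (C).* Condition on the seed, so that $v$ is fixed. Then $M_j$ is a centered function of $y_j=\langle\sigma_j\circ v,\xi_j\rangle$ alone. The rows are independent, which gives the first part of (7).

If $\sigma_j\circ v=0$, then $M_j=0$. Otherwise, let $e$ be the unit vector along $\sigma_j\circ v$. The density of $\xi_j$ is continuously differentiable with compact support. For $z\perp e$, its derivative in direction $z$ integrates to zero on each line parallel to $z$, and $y_j$ is constant on such lines. Hence $\langle z,M_j\rangle=0$, and so

$$M_j=e\,\mathbb E[\langle e,\psi(\xi_j)\rangle\mid y_j].$$

Jensen's inequality gives $\mathbb EM_{ji}^2\le\kappa e_i^2=\kappa(\Pi_j)_{ii}$. Averaging over the seed completes (7). $\square$

In case (G), the matrix $R$ satisfies (3) and $\mathbb E\|g\|^2=\sum_ju_j^2\|\sigma_j\|_2^2$. Thus every unbiased estimator satisfies

$$\text{risk}\ \ge\ \sum_ju_j^2\sum_i\sigma_{ji}^2\Big(\frac1{p_{ji}}-1\Big). \tag{8}$$

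**Proof of Theorem 4.2.**

(a) The lower bound follows from (8), Cauchy–Schwarz and $\sum_ip_{ji}\le1$.

For the upper bound, write $\tilde R_j-R_j=B_jR_j$, where $B_j$ is a bounded matrix depending only on $v$ and $W$. Since $v$ is independent of $R$, for $j\ne k$ we have

$$\mathbb E\langle B_jR_j,B_kR_k\rangle=\operatorname{tr}\big(\mathbb E[B_j^\top B_k]\,\mathbb E[R_kR_j^\top]\big)=0 .$$

Theorem 3.3(b) now bounds the risk by $\sum_ju_j^2\sum_i\sigma_{ji}^2(1/W_{ji}-1)$. For the stated weights, this is the claimed value.

(b) Take $u$ to be the first coordinate vector and drop the row index. Optimality and (8) give $\sum_i\sigma_i^2/p_i\le\|\sigma\|_1^2$, while $\sum_ip_i=\Pr(v\ne0)\le1$. The equality case of Cauchy–Schwarz forces $v\ne0$ almost surely and $p_i=\sigma_i/\|\sigma\|_1$.

Put $X_i=v_i^2/\|v\|^2$ and $\beta_i=\sigma_i^2$. Then $p_i=\mathbb E[\beta_iX_i/\langle\beta,X\rangle]$. Dividing by $\beta_i$ and summing over $i$ gives

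$$\mathbb E\frac1{\langle\beta,X\rangle}=\frac{\sum_i\beta_i^{-1/2}}{\sum_i\beta_i^{1/2}}\qquad\text{for all }\beta\in(0,\infty)^d .$$

Fix $z\in\mathbb R^d$ and take $\beta=\mathbf 1+tz$ for small $t$. The left side becomes $\mathbb E(1+t\langle z,X\rangle)^{-1}$. Its power series determines all moments of the bounded variable $\langle z,X\rangle$, and hence its law. By the Cramér–Wold theorem, the law of $X$ is determined. The Lévy probe satisfies the same identity by (2), so the two laws agree.

(c) A Rademacher probe has $p_{ji}=\sigma_{ji}^2/\|\sigma_j\|_2^2$. Substituting into (8) gives the lower bound. The upper bound follows from (1) and (3).

(d) The upper bound is the sum of Theorem 3.3(b) over the rows, which involves no cross terms. For the lower bound, row $j$ of an unbiased matrix estimator is an unbiased estimator of $R^\top u$ with $u$ the $j$th coordinate vector. Apply Lemma A.1(G) to each row under the same Gaussian $R$, subtract $\|\sigma_j\|_2^2$, and sum over $j$. $\square$

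**Proof of Theorem 4.3.** If $d\le2q+1$, the Gaussian probes determine $R$ almost surely, so the risk is zero. Assume $d>2q+1$.

For each row, the function $t\mapsto\sum_i\min(\sigma_{ji}/t,1)$ decreases continuously from $d$ to $0$. Choose $t_j$ at which it equals $2q$, and put $\sigma'_{ji}=\min(\sigma_{ji},t_j)$. Then

$$\|\sigma'_j\|_1=2qt_j,\qquad \|\sigma'_j\|_2^2\le2qt_j^2.$$

Since $p_{ji}\le1$, we may replace $\sigma_{ji}^2$ by $(\sigma'_{ji})^2$ in (8) while keeping the same $p_{ji}$. Cauchy–Schwarz then gives

$$V_q(\sigma,u)\ge\sum_ju_j^2\Big(\frac{(2qt_j)^2}q-2qt_j^2\Big)=2q\sum_ju_j^2t_j^2. \tag{9}$$

We construct an estimator whose risk is at most the right side. Its first stage is the row-wise least-squares fit of Amsel et al. (2024).

Fix a row $j$ and let $H=\{i:\sigma_{ji}\ge t_j\}$. Because $d>2q$ and all $\sigma_{ji}$ are positive, $|H|<2q$. Also,

$$\sum_{i\notin H}\sigma_{ji}^2\le t_j\sum_{i\notin H}\sigma_{ji}=(2q-|H|)t_j^2 .$$

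Let $\Gamma\in\mathbb R^{(2q+1)\times d}$ have the Gaussian probes as rows, and let $\Gamma_H$ consist of its columns in $H$. Estimate the entries of $R_j$ in $H$ by $\Gamma_H^+\Gamma R_j$, and the other entries by zero. The error on $H$ is $\Gamma_H^+\Gamma_{H^c}R_{j,H^c}$.

For a standard Gaussian $a\times b$ matrix $Y$ with $a\ge b+2$, one has $\mathbb E(Y^\top Y)^{-1}=I/(a-b-1)$ (Muirhead, 1982, Section 3.2). Each coordinate of the error on $H$ therefore has second moment

$$\frac{\mathbb E\|R_{j,H^c}\|^2}{2q-|H|}\le t_j^2 .$$

Let $R'$ be $R$ minus this fit. Each $R'_j$ is a linear function of $R_j$ with coefficients independent of $R$, so the second condition in (3) is preserved. Thus $R'$ has profile $\sigma'$.

Use the fit as the surrogate, and average the $2q$ Lévy forward gradients with weights $\sigma'_{ji}/\|\sigma'_j\|_1$. Given $R$ and $\Gamma$, they are independent and unbiased. By Theorem 4.2(a), the risk is at most $\sum_ju_j^2(2qt_j)^2/(2q)$, which is the right side of (9). $\square$

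**Proof of Corollary 4.4.** We have $|R_{ji}|/\sqrt{W_{ji}}\le\sqrt S\,a_{ji}^{2/3}$. The nonnegative matrix on the right has row and column sums at most $S^{3/2}$, so its spectral norm is at most $S^{3/2}$. Apply Theorem 3.3(c). $\square$

**Proof of Theorem 4.5.**

*Upper bounds.* Apply Corollary 4.4 with $a_{ji}=(1+|i-j|)^{-s}$. Counting grid points by distance gives

$$S\le C\sum_{r=1}^nr^{D-1-2s/3}.$$

In the three cases this is $O(1)$, $O(\log d)$ and $O(d^{1-2s/(3D)})$, respectively. Cubing gives the stated bounds.

*Lower bounds.* For $0\le l\le\log_2n$, partition the grid into dyadic cubes of side $2^l$. Put $c_0=1-2^{-s}$. For each cube $Q$ of side $2^l$, define a vector $X_Q\in\mathbb R^d$ by

$$X_{Qi}=\sigma_{Qi}\xi_{Qi},\qquad\sigma_{Qi}=c_0\,2^{-ls}\,\mathbf 1[i\in Q],$$

with independent $\xi_{Qi}$ as in case (C). Set $R_j=\sum_{Q\ni j}X_Q$. A cube containing both $i$ and $j$ has side at least $1+|i-j|$. Summing a geometric series shows that every realization of $R$ satisfies (4).

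Take $u=d^{-1/2}\mathbf 1$, and let $X$ be the matrix with rows $X_Q$. Then $g=X^\top u'$, where $u'_Q=|Q|/\sqrt d$. Moreover, $Rv$ can be computed from $Xv$. Any unbiased one-probe estimator for $R$ therefore gives one for $X$.

We apply Lemma A.1(C) to $X$ and subtract $\mathbb E\|g\|^2\le\sum_Q(u'_Q)^2\|\sigma_Q\|_2^2$. There are $d\,2^{-lD}$ cubes of side $2^l$, so

$$\mathbb E\|\hat g-g\|^2\ge\sum_Q(u'_Q)^2\Big(\frac{\|\sigma_Q\|_1^2}{\pi^2}-\|\sigma_Q\|_2^2\Big)=c_0^2\sum_{l=0}^{\log_2n}2^{l(3D-2s)}\Big(\frac1{\pi^2}-2^{-lD}\Big).$$

For $l\ge5$ the last bracket exceeds $1/20$, and the first five terms are bounded independently of $n$. For large $d$, the sum is therefore at least $c\log d$ if $s=3D/2$, and at least $c\,d^{3-2s/D}$ if $s<3D/2$. The worst case over (4) is at least this average.

*Restricted estimators.* For a Rademacher probe, use case (C) with $\sigma_{ji}=(1+|i-j|)^{-s}$, and let $u$ be the $j$th coordinate vector. Here $p_{ji}=\sigma_{ji}^2/\|\sigma_j\|_2^2$. The variance is therefore at least $(d/\pi^2-1)\|\sigma_j\|_2^2$, and $\|\sigma_j\|_2\ge1$.

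For an estimator that uses only $\langle u,Rv\rangle$, take $u=d^{-1/2}\mathbf 1$ and $R=\operatorname{diag}(\xi)$, with $\xi$ as in case (C). It is then a one-probe estimator of the single row $g=d^{-1/2}\xi$. Inequality (6) gives $\mathbb E\|\hat g\|^2\ge d/\pi^2$, while $\|g\|\le1$. $\square$

**Proof of Corollary 4.6.** Here $u=f(\theta_k)$, so $\|u\|^2=2F(\theta_k)$. Write $F$ and $\nabla F$ for their values at $\theta_k$. Conditionally on the past, smoothness, unbiasedness and Corollary 4.4 give

$$\mathbb EF(\theta_{k+1})\le F-\alpha\|\nabla F\|^2+\frac{\alpha^2L}2\big(\|\nabla F\|^2+2S^3F\big).$$

By the conditions on $\alpha$, the right side is at most $F-\frac\alpha2\|\nabla F\|^2+\frac{\alpha\mu}2F$. This is at most $(1-\alpha\mu/2)F$. Take total expectations and iterate. $\square$

### A.2 Effect of Finite Differences and Rounding

**Proposition A.2.** Let $v$ be a Lévy probe rescaled to unit length. Suppose that the answer is $Jv+e$, where $e$ may depend on $v$ and $\|e\|\le\delta$. Then the computed estimate $h$ satisfies

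$$\mathbb E\|h-h^W\|^2\le\delta^2\sum_{j,i}\frac{u_j^2}{W_{ji}} .$$

*Proof.* We have $h-h^W=\sum_ju_je_j(W_j\circ v)/N_j$. The triangle and Cauchy–Schwarz inequalities give $\|h-h^W\|^2\le\delta^2\sum_ju_j^2/N_j$. Since $\|v\|=1$ and (5) is invariant under rescaling,

$$\mathbb E[1/N_j]=\sum_i\mathbb E[v_i^2/N_j]=\sum_i1/W_{ji}.\qquad\square$$

If $Df$ is $K$-Lipschitz, the finite difference in Algorithm 1 has $\delta=K\epsilon/2$. Its output thus converges to $h^W$ in mean square as $\epsilon\to0$.

Replacing $W_{ji}$ by $(W_{ji}+1/d)/2$ at most doubles the bound in Theorem 3.3(c), and makes the bound above at most $2\delta^2d^2\|u\|^2$. For a Rademacher probe of unit length, the corresponding worst-case value is $\delta^2d^2\|u\|^2$. With these weights, the heavy tails cost at most a factor of two in this measure of sensitivity.

### A.3 Details of Section 5.2

**Proof of Theorem 5.1.** Let $T$ be the iteration matrix of one smoothing stage. It is a fixed polynomial in $A$, and

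$$J=-A\big[T(I-PA_c^+P^\top A)T\big]^k .$$

Expanding the product gives the term $-AT^{2k}$, which has a fixed finite stencil, and $2^k-1$ terms of the form

$$\pm(AT^{a_0}P)\,A_c^+\,(P^\top AT^{a_1}P)\,A_c^+\cdots A_c^+\,(P^\top AT^{a_t}). \tag{10}$$

Such a term has $t\ge1$ factors $A_c^+$ and $t+1$ factors in parentheses. It suffices to bound the entries of each one.

*Symbols.* Regard a fine-grid function as $2^D$ coarse-grid functions, one for each parity class. Each factor in parentheses is then a matrix of coarse-grid convolutions with finite stencils independent of $n$. Its Fourier symbol is a matrix of trigonometric polynomials in $\zeta\in[-\pi,\pi]^D$.

On the infinite lattice, $P$ reproduces affine functions and $A$ annihilates them. The symbol of $AP$ therefore vanishes to second order at $\zeta=0$. Since $T$ commutes with $A$, the same holds for every factor in parentheses in (10). It also holds for the scalar symbol $\lambda$ of $A_c$.

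To bound $\lambda$ from below, keep only the fine edges lying on coarse grid lines in the energy $\langle Px,APx\rangle$. Each coarse edge contains two such edges, and each carries half of the coarse difference. The energy is thus at least half of the coarse graph Laplacian's quadratic form, which gives

$$\lambda(\zeta)\ge\sum_{r=1}^D(1-\cos\zeta_r)\ge c|\zeta|^2 .$$

Consequently, each scalar entry of the symbol of (10) has the form $\chi=p/\lambda^t$, where $p$ is a trigonometric polynomial vanishing to order at least $2t+2$ at zero. The value $\chi(0)=0$ agrees with the pseudoinverse and makes $\chi$ continuous. Away from zero, $\chi$ is smooth and periodic, and for every multi-index $\beta$,

$$|\partial^\beta\chi(\zeta)|\le C_\beta|\zeta|^{2-|\beta|} .$$

*Decay.* Use a smooth dyadic partition of unity on the frequency torus to write $\chi=\sum_{l\ge0}\chi_l$, where $\chi_l$ is supported on $|\zeta|\asymp2^{-l}$. The direct bound and $D+3$ integrations by parts show that the Fourier coefficient of $\chi_l$ at $x\in\mathbb Z^D$ has modulus at most

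$$C\,2^{-l(D+2)}(1+2^{-l}|x|)^{-D-3}.$$

Summing separately over $2^l\le|x|$ and $2^l>|x|$ bounds the coefficients of $\chi$ by $C(1+|x|)^{-D-2}$.

These coefficients are absolutely summable and $\chi$ is continuous. The convolution kernel on the finite coarse grid is therefore their periodization. The images other than a nearest one add $O(n^{-D-2})$, which preserves the bound in the periodic distance. Returning to fine-grid indices changes only the constant. This proves the bound on $J_{ji}$.

Finally, for $D\le3$ we have $2(D+2)/3>D$. The sums in Corollary 4.4 are then bounded independently of $n$, which gives the variance bound. $\square$
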